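# Turing Completeness of Random High-Gain Recurrent Neural Networks with Self-Excitation and Growing Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

A recurrent neural network (RNN) of bounded precision can be made Turing-complete by attaching growing memory modules. The existing construction, however, prescribes every weight. We show that the weights can instead be drawn at random and never changed. Consider $n$ neurons whose activation saturates at $\pm\theta$, each with self-excitation $s$. The remaining weights are independent centered Gaussians, with variance $g^2/n$ for the recurrent and output connections and variance $u^2$ for the line that reads the memory. We prove that if

$$s>\theta+u\sqrt{2/\pi}$$

and the gain $g$ is a sufficiently large constant, then, with probability tending to one as $n\to\infty$, the network with two binary growing memory modules is Turing-complete. From a suitable initial state, it simulates a Universal Turing Machine exactly, with eight updates per step and with every neuron equal to $\pm1$. The threshold is sharp for simulations of this kind. Below it, at large gain and with probability tending to one, no set of at most $n^{1/5}$ binary network states supports universal computation. We prove that the initial state exists, but give no efficient method for finding it.

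## 1 Introduction

Algorithms manipulate discrete symbols, whereas neural networks compute with distributed activity. The Turing completeness of recurrent neural networks (RNNs) shows that the second kind of system can host the first. The original proof [1] relied on two idealizations: neurons of unbounded precision, and weights designed for the task. Chung and Siegelmann [2] removed the first by storing the tape in *growing memory modules*, which are stacks of bounded-precision neurons. The second remains in their 54-neuron network, as it does in other small universal networks [3, 4]. Such constructions do not tell us whether a *typical* network can run algorithms, although it has long been suggested that universality is common among neural models [5]. Here we remove the second idealization for a family of random networks, and determine exactly how much self-excitation our kind of simulation requires at high gain.

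The idea is to put the program into the state of the network. With enough self-excitation, a random network has many activity patterns that maintain themselves under every input. We use this freedom to hold most neurons still while a few populations remain free to switch. The populations are selected so that their random connections add up to the transition table of a chosen finite controller. The controller operates the memory modules through output weights that are also random. No neuron is removed or externally clamped, and no weight or bias is adjusted.

The question has a biological motivation. A genome cannot list the synapses of a large circuit one by one, and networks with independent Gaussian weights are a standard model of unstructured circuitry [6]. Stern, Sompolinsky and Abbott [7] added self-excitation to this model to represent local clusters of cells, and found a regime with many fixed points. For binary neurons, a replica calculation predicts exponentially many fixed points at positive self-excitation [8]. We study the discrete-time model and show that it holds more than static memories. Above the threshold, it contains every finite controller up to a size that tends to infinity with the gain.

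Earlier universality results for random networks adapt some parameters to the task. These may be readouts or feedback [9, 10], biases [11], pruning masks [12], plastic synapses [13], or an encoder and a decoder [14]. Section 4.1 compares the closest of these results with ours. To our knowledge, this is the first proof of Turing completeness for an RNN whose recurrent, input and output weights are all left as sampled.

The result also has a converse. Below the threshold and at high gain, a small set of binary states almost never contains two different ways of leaving a state and returning to it. Computations confined to such a set have a decidable halting problem. With no self-excitation, the same obstruction holds at every gain and every fixed precision, including for states that are not binary.

Section 2 defines the model. Section 3 embeds finite controllers in random RNNs, and Section 4 deduces Turing completeness. Section 5 treats networks below the threshold, and Section 6 discusses the scope of the results. The longer proofs are in the appendices.

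## 2 Background and Notation

Let $\mathcal M$ be a deterministic one-tape Turing Machine with state set $Q$ and tape alphabet $\Gamma$, where $|\Gamma|\ge2$. Following [2], we write a configuration as $(q,S_L,S_R)$. The string $S_L$ starts at the scanned symbol and runs leftwards, and $S_R$ starts at the next symbol and runs rightwards. Trailing blanks are ignored. The map $\mathcal P_{\mathcal M}$ performs one step.

An *activation with saturation point* $\theta\ge0$ is a non-decreasing function $\phi:\mathbb R\to[-1,1]$ such that $\phi(y)=\operatorname{sign}(y)$ for $|y|>\theta$ and $|\phi(y)|<1$ for $|y|<\theta$. It has *bounded precision* if it takes finitely many values.

*Example.* The sign function has $\theta=0$. The saturated-linear function of [1, 2], centered to have range $[-1,1]$, has $\theta=1$. The function $\tanh$ rounded to the nearest multiple of $2^{-p}$ has $\theta=\operatorname{artanh}(1-2^{-p-1})$.

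A *random RNN* has $n$ recurrent neurons, $\ell$ output neurons and one input $r(t)\in\{\pm1\}$. Its parameters are the self-excitation $s\ge0$, the input scale $u>0$ and the gain $g>0$. Let $G\in\mathbb R^{(n+\ell)\times n}$ and $U\in\mathbb R^n$ have independent standard normal entries. We call

$$h_i(\mathbf x):=\frac{g}{\sqrt n}(G\mathbf x)_i$$

the *field* of $\mathbf x$ at neuron $i$. The state and the outputs are given by

$$x_i(t+1)=\phi\big(s\,x_i(t)+h_i(\mathbf x(t))+uU_i\,r(t)\big),\qquad y_j(t)=\phi\big(h_{n+j}(\mathbf x(t))\big).\tag{1}$$

A state is *binary* if it lies in $\{\pm1\}^n$.

**Definition 1.** *A binary growing memory module is a stack of neurons with values $\pm1$. An RNN with such modules has a push output and a pop output for each module, together with one value output and one halt output. At time $t$, the system stops if the halt output is positive. Otherwise, it executes the first positive push or pop output, if there is one, and then applies (1).*

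- *A push recruits a neuron on top of the module. Its value is $+1$ if the value output is positive and $-1$ otherwise.*
- *A pop releases the top neuron of the module and sets $r(t)$ to its value.*

*If no neuron is released, then $r(t)=-1$.*

This is a variant of the module in [2]. There, one neuron carries both the push command and the pushed value, and each module has its own read neuron. Here commands and values are separate, and the modules share a read line. As in [2], the stack mechanism is part of the architecture. We identify stacks that differ only by entries $-1$ at the bottom. One update of the RNN together with its modules is denoted by $\mathcal T$.

In all limits, $\phi,s,u,g$ and $\ell$ are fixed and $n\to\infty$. "With high probability" means with probability tending to one. We write $\Phi$ for the standard normal distribution function, and define

$$s^*:=\theta+u\sqrt{2/\pi}.\tag{2}$$

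## 3 Finite Controllers in Random RNNs

We first consider the RNN without memory, driven by an arbitrary input sequence. A *controller* consists of states $1,\dots,k$, a transition rule $f(a,r)$ for $r\in\{\pm1\}$, and outputs $o(a)\in\{\pm1\}^\ell$. It is *normal* if $f(a,r)\ne a$ for all $a,r$, and there are labels $\lambda(a)\in\{\pm1\}$ with $\lambda(f(a,r))=r$. Any controller can be made normal, without changing its input-output behavior, by recording the last input and the parity of the time in its state.

*Example.* A controller that counts the inputs $+1$ modulo two has two states. Its normal form has eight.

**Definition 2.** *An RNN contains a controller with margin $\mu>0$ if there are distinct binary states $\mathbf x^1,\dots,\mathbf x^k$ such that, for all $a$, $r$, $i\le n$ and $j\le\ell$,*

$$x_i^{f(a,r)}\big(s\,x^a_i+h_i(\mathbf x^a)+uU_ir\big)\ge\theta+\mu,\qquad o_j(a)\,h_{n+j}(\mathbf x^a)\ge\theta+\mu.\tag{3}$$

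In state $\mathbf x^a$, such an RNN outputs $o(a)$ and moves to exactly $\mathbf x^{f(a,r)}$. It therefore follows the controller on input sequences of every length.

**Theorem 1.** *Let $s>s^*$ and $\varepsilon=(s-s^*)/5$. For all $k$ and $\ell$ there is $g_0=g_0(k,\ell,s,u,\theta)$ with the following property. For each fixed $g\ge g_0$, with probability $1-\mathcal O(1/\log n)$, the random RNN contains every normal controller with at most $k$ states and $\ell$ outputs, with margin $\varepsilon/2$.*

*Proof.* We outline the three steps here. Appendix A gives the complete argument.

First, we select one population for each controller state, and a further population that supplies biases. Each has order $n/g^2$ neurons and is much larger than all the earlier ones. Connections from earlier to later populations are obtained by selecting neurons that happen to receive the right fields. Connections in the other direction are obtained by choosing which members of the later population take part. A discrepancy bound makes the resulting fields accurate at every selected neuron.

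Second, the remaining neurons must hold a fixed pattern that exerts almost no field on the selected ones. The threshold arises here. Suppose a neuron receives a constant field $h\sim\mathcal N(0,g^2)$. It can keep the value $z\in\{\pm1\}$ under both inputs when $zh>\theta-s+u|U_i|$. The expected number of such values is

$$2\,\mathbb E\,\Phi\!\left(\frac{s-\theta-u|U_i|}{g}\right)=1+\sqrt{\frac2\pi}\,\frac{s-s^*}{g}+\mathcal O(g^{-3}).\tag{4}$$

For $s>s^*$, this suggests $e^{\Omega(n/g)}$ available patterns. Shielding the selected neurons costs only a factor $e^{-\mathcal O(n\log g/g^2)}$. A second-moment argument shows that a suitable pattern exists with probability bounded away from zero.

Third, the best achievable margin, suitably normalized, has variance $\mathcal O(1/\log n)$. This raises the probability to $1-\mathcal O(1/\log n)$. □

The margin does not depend on $n$, so the following is immediate from (3).

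**Corollary 1.1.** *On the event of Theorem 1, the simulation remains exact if every argument of $\phi$ is perturbed at every step by less than $\varepsilon/2$. In particular, all weights may be rounded to $\mathcal O(\log n)$ fractional bits.*

## 4 Turing Completeness of Random RNNs with Growing Memory

We now attach two modules, so that $\ell=6$. Let $b=\lceil\log_2|\Gamma|\rceil$. Encode the tape symbols by distinct words in $\{\pm1\}^b$, using the all $-1$ word for the blank. Let $\operatorname{bin}(S)$ be the resulting encoding of a string $S$, stored with its first symbol on top. Given network states $\mathbf x^q$ for $q\in Q$, define

$$\rho(q,S_L,S_R)=\big(\mathbf x^q,\operatorname{bin}(S_L),\operatorname{bin}(S_R)\big).\tag{5}$$

The states $\mathbf x^q$ will depend on the weights but not on the tape. The encoding of the tape does not depend on the weights.

**Theorem 2.** *Let $s>s^*$ and let $\mathcal M$ be a Turing Machine. There is $g_0=g_0(\mathcal M,s,u,\theta)$ such that, for each fixed $g\ge g_0$, the following holds with probability $1-\mathcal O(1/\log n)$. There are distinct binary states $\mathbf x^q$ for which the random RNN with two binary growing memory modules satisfies*

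$$\mathcal T^{4b}(\rho(c))=\rho(\mathcal P_{\mathcal M}(c))\tag{6}$$

*for every non-halting configuration $c$. The system stops exactly when $\mathcal M$ does, and every neuron is $\pm1$ throughout.*

*Proof.* Consider the following controller. At the start of a round it knows $q$, and it signals halt if $q$ is final. Otherwise, it pops $b$ bits from the left module. This determines the next state, the symbol to write and the direction of the move.

For a left move, it pushes the new symbol onto the right module and then waits for $2b$ updates. For a right move, it pushes the new symbol onto the left module, pops one symbol from the right module, and pushes that symbol onto the left module.

Each round takes $4b$ updates and performs one step of $\mathcal M$. A round has even length and ends with input $-1$. Hence, in the normal form of this controller, the state at the start of a round depends only on $q$. Now apply Theorem 1. □

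The Universal Turing Machine $U_{6,4}$ [15], which is also used in [2], has four symbols and simulates $T$ steps of any Turing Machine in $\mathcal O(T^6)$ steps. A universal machine with two tapes needs only $\mathcal O(T\log T)$ steps [16]. The proof of Theorem 2 applies to it with two modules per tape.

**Corollary 2.1.** *Let $s>s^*$ and let $g$ be a sufficiently large constant, depending only on $s,u,\theta$. With high probability, the random RNN with two binary growing memory modules is Turing-complete. There is a single initial state from which it simulates any Turing Machine, supplied with its input in the modules, in $\mathcal O(T^6)$ updates. With four modules, $\mathcal O(T\log T)$ updates suffice.*

*Example.* For the saturated-linear activation and $u=1$, we have $s^*\approx1.798$. Thus the recurrent weights can be taken to be $2I$ plus a Gaussian matrix of large gain. The self-excitation need not grow with $g$, so it is a small correction to the random part.

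### 4.1 Relationship with Other Networks with Random Weights

The closest result is that of Lewandowski, Machado and Schuurmans [14]. They establish the universality of particular randomly initialized language models, including recurrent ones. To do so, they train an encoder and a decoder around the frozen model and check the rules of a universal Lag system. Theorem 2 is a probability bound for a whole ensemble, and it has no trained component between the network and its memory.

Williams et al. [11] prove that RNNs with random weights and freely chosen biases approximate dynamical systems over finite time intervals. Their biases switch off all neurons outside a useful subnetwork, much as pruning does in [12]. We share the idea of finding a useful subnetwork. In our setting nothing can switch the other neurons off, so the random dynamics must itself hold them still. The resulting simulation is exact for all time.

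Reservoir stack machines [10] combine a fixed recurrent network with one stack and trained output layers, and they recognize the deterministic context-free languages. Corollary 2.1 shows that, in our ensemble, even the output layer can be left untrained as far as computational capability is concerned.

## 5 Random RNNs Below the Threshold

The simulation in Theorem 2 uses a set of binary states whose size does not depend on $n$. We now show that such simulations fail below $s^*$, even when many more states are allowed.

The *transition graph* of an RNN has two edges leaving each state, one for each input. A finite set of states is *branching* if its induced subgraph is strongly connected and some state has both of its outgoing edges in the set.

**Theorem 3.** *The following statements hold with high probability.*

*(a) If $0\le s<s^*$ and $g$ is a sufficiently large constant, depending only on $s,u,\theta$, then there is no branching set of at most $n^{1/5}$ binary states.*

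*(b) If $s=0$ and $\phi$ has bounded precision, then for any fixed $g,u>0$ there is no branching set of at most $n^{1/5}$ states, binary or not.*

Appendix B proves this by a first-moment argument. A branching set must contain two transitions that bring different histories close together. For part (a), the cheapest way to do so is again governed by (4), which is now less than one.

**Corollary 3.1.** *Under the assumptions of (a) or (b), the following holds with high probability. Consider any run that starts with $H$ neurons in the modules and visits at most $n^{1/5}$ distinct RNN states, all binary in case (a). It either halts within $K_n(H+1)$ updates or never halts, where $K_n$ depends only on $n$. Consequently, such runs cannot simulate a Universal Turing Machine through a computable encoding that preserves halting.*

*Proof.* Consider the graph induced by the visited states. By Theorem 3, each strongly connected component is a single vertex or a simple cycle. The run enters each component at most once.

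On a cycle, the commands are periodic. The net effect of one lap on a module is to remove its top $j$ entries and push a fixed word $w$. The values read from that module during the lap depend only on those $j$ entries. If $|w|\ge j$, these entries are the same in every lap after the first. If $|w|<j$, they are the same in every lap after the first $H'+1$, where $H'$ is the total height on entering the cycle.

A run that completes $H'+2$ laps therefore stays on the cycle forever. Each update increases the height by at most one, so induction over the components gives the time bound. The bound makes halting decidable for these runs. □

## 6 Discussion and Conclusion

Growing memory makes it possible to separate unbounded storage from finite control [2]. We have shown that the control need not be wired in. At high gain and with $s>\theta+u\sqrt{2/\pi}$, a large Gaussian RNN almost always contains a universal controller already, and the initial state selects it. Below this value, again at high gain, it almost never contains one made of a bounded number of binary states. It follows that the Turing completeness of a particular network is not by itself evidence of design or of learning.

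Several limits remain. The required gain and width are very large, and we have not tried to optimize them. The converse does not cover $s=s^*$, runs that visit more than $n^{1/5}$ states, or non-binary states when $s>0$. Finally, the fixed pattern in Theorem 1 comes from an existence proof. Whether it can be found efficiently, or reached by driving the network with inputs, is the main question that separates this result from a method of programming random networks.

## A Proof of Theorem 1

Besides standard concentration inequalities, we use two published results.

**Partial coloring** [17]. *Let $v_1,\dots,v_M\in\mathbb R^j$ and $\sigma\in[-1,1]^j$, and let $\beta\ge0$ satisfy $Me^{-\beta^2/16}\le j/16$. Then there is $\sigma'\in[-1,1]^j$ with at least $j/2$ coordinates equal to $\pm1$ and with $|\langle v_i,\sigma'-\sigma\rangle|\le\beta\|v_i\|_2$ for all $i$.* In [17] the coordinates are arbitrarily close to $\pm1$. The form above follows by compactness.

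**Talagrand's $L^1$–$L^2$ inequality** [18, Theorem 5.1]. *If $F$ is a Lipschitz function of independent standard normal variables, then, for an absolute constant $C_0$,*

$$\operatorname{Var}F\le C_0\sum_i\frac{\|\partial_iF\|_2^2}{1+\log(\|\partial_iF\|_2/\|\partial_iF\|_1)}.$$

### A.1 Steering fields

The first lemma lets a large population produce prescribed fields on smaller ones, while producing only small fields on itself. Its proof combines an inequality of Kashin type [19] with Spencer's iterated partial coloring [20].

**Lemma 1.** *There are absolute constants $c\in(0,1]$ and $C$ with the following property. Let $H$ be an $M\times N$ standard Gaussian matrix with $M\le2N$. With probability tending to one as $N\to\infty$, we have $\|H\mathbf 1\|_2\le2N$, and for every $t\in\mathbb R^M$ with $\|t\|_2\le cN$ and every $\iota\in\{0,1\}$ there is $\sigma\in\{\pm1\}^N$ with*

$$\|H(\sigma+\iota\mathbf 1)-t\|_\infty\le C\sqrt N,\qquad \Big|\sum_j\sigma_j\Big|\le\frac{2N}3.$$

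*Proof.* By adding rows, we may assume $M=2N$. For a standard normal $X$, put $\chi(b)=(2\,\mathbb E(|X|-b)_+^2)^{1/2}$. This tends to zero as $b\to\infty$.

*1. A norm inequality.* We show that, for some $c_1\in(0,1/2]$, with high probability

$$\|H^\top y\|_1+\sqrt N\|y\|_1\ge c_1N\|y\|_2\qquad\text{for all }y\in\mathbb R^M.\tag{7}$$

It suffices to treat $\mathcal Y=\{y:\|y\|_2=1,\ \|y\|_1\le c_1\sqrt N\}$. For a standard Gaussian vector $Z\in\mathbb R^M$, truncating its entries at $\pm b$ gives

$$\mathbb E\sup_{y\in\mathcal Y}|\langle Z,y\rangle|\le(bc_1+\chi(b))\sqrt N.$$

Choose $b$ and then $c_1$ so that the right side is at most $\sqrt N/20$. Symmetrization and contraction [21, Theorem 4.12], applied to the columns of $H$, give

$$\mathbb E\sup_{y\in\mathcal Y}\Big|\|H^\top y\|_1-N\sqrt{2/\pi}\Big|\le4\sqrt N\cdot\frac{\sqrt N}{20}=\frac N5.$$

The supremum is a $\sqrt N$-Lipschitz function of $H$, so it is at most $N/4$ with high probability. Then $\|H^\top y\|_1\ge N/2$ on $\mathcal Y$, which proves (7).

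*2. A fractional solution.* The left side of (7) is twice the support function of the convex set

$$H[-\tfrac12,\tfrac12]^N+\sqrt N\,[-\tfrac12,\tfrac12]^M.$$

This set therefore contains the Euclidean ball of radius $c_1N/2$. Put $c=c_1/4$, and choose $b'$ with $\chi(b')<c$.

The entries of $H\mathbf 1$ are independent $\mathcal N(0,N)$ variables. By the law of large numbers, with high probability $\|H\mathbf 1\|_2\le2N$ and $H\mathbf 1=v+v'$, where $\|v\|_\infty\le b'\sqrt N$ and $\|v'\|_2\le cN$. The vector $t-\iota v'$ lies in the ball. Hence some $\sigma_0\in[-\frac12,\frac12]^N$ satisfies

$$\|H(\sigma_0+\iota\mathbf 1)-t\|_\infty\le(b'+\tfrac12)\sqrt N.$$

*3. Rounding.* We have $\mathbb P(\chi_j^2>y)\le2^{j/2}e^{-y/4}$ for a chi-squared variable with $j$ degrees of freedom. By a union bound, with high probability, the restriction of every row of $H$ to every set of $j$ columns has squared norm $\mathcal O(j\log(eN/j))$, simultaneously for all $j$. Append the all-ones row, which satisfies the same bound.

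Starting from $\sigma_0$, apply partial coloring repeatedly to the $j$ coordinates that are not yet $\pm1$, with $\beta=4\sqrt{\log(48N/j)}$. One round changes each row's value by $\mathcal O(\sqrt j\log(e^2N/j))$. This expression increases with $j\le N$, and $j$ at least halves in each round. The total change is therefore $\mathcal O(\sqrt N)$. For the all-ones row, this gives $|\sum_j\sigma_j|\le N/2+\mathcal O(\sqrt N)\le2N/3$. □

### A.2 Holding the remaining neurons still

The second lemma gives a self-maintaining pattern that has small fields on $m$ additional neurons. The additional constraints are those of a symmetric binary perceptron, whose symmetry is known to suit the second-moment method [22].

**Lemma 2.** *Fix $\mu,K,\varepsilon>0$, and let $g$ be sufficiently large in terms of them. Let $\Delta_1,\dots,\Delta_n$ be independent copies of a variable $\Delta$ with $\mathbb E\Delta\ge\mu$ and $\mathbb Ee^{\Delta^2/K^2}\le K$. Let $H$ be an independent $(n+m)\times n$ standard Gaussian matrix, where $m\le Kn/g^2$. With probability at least $\mu/(8g)$, some $\mathbf z\in\{\pm1\}^n$ satisfies*

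$$\frac g{\sqrt n}z_i(H\mathbf z)_i\ge-\Delta_i\quad(i\le n),\qquad\frac g{\sqrt n}|(H\mathbf z)_i|\le\varepsilon\quad(i>n).$$

*Proof.* All estimates below are uniform in $n$, $m$ and the law of $\Delta$. Let $X$ be standard normal, and put

$$t_i=\Delta_i/g,\qquad\psi_t(x)=\frac{1\{x\ge-t\}}{\Phi(t)},\qquad p=\mathbb P(|X|\le\varepsilon/g)\ge\frac{\varepsilon}{2g}.$$

With $X_i(\mathbf z)=(H\mathbf z)_i/\sqrt n$, define

$$Z=2^{-n}\sum_{\mathbf z}\ \prod_{i\le n}\psi_{t_i}\big(z_iX_i(\mathbf z)\big)\prod_{i>n}\frac{1\{|X_i(\mathbf z)|\le\varepsilon/g\}}p.$$

Then $\mathbb EZ=1$, and a solution exists whenever $Z>0$. It suffices to prove $\mathbb EZ^2\le8g/\mu$.

*1. The second moment.* Let $X,X'$ be standard normals with correlation $\gamma$, independent of $t=\Delta/g$. Set

$$\Psi(\gamma)=\mathbb E[\psi_t(X)\psi_t(X')],\qquad R(\gamma)=p^{-2}\,\mathbb P(|X|,|X'|\le\varepsilon/g).$$

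If $\gamma=\langle\mathbf z,\mathbf z'\rangle/n$, then $z_iX_i(\mathbf z)$ and $z'_iX_i(\mathbf z')$ have correlation $z_iz_i'\gamma$. The rows are independent, so $\mathbb EZ^2=\mathbb E\,e^{nJ(\gamma)}$, where $\gamma$ is now the mean of $n$ uniform signs and

$$J(\gamma)=\frac{1+\gamma}2\log\Psi(\gamma)+\frac{1-\gamma}2\log\Psi(-\gamma)+\frac mn\log R(\gamma).\tag{8}$$

We use the convention $0\log0=0$.

By Hermite expansion, $\Psi$ and $R$ are power series with non-negative coefficients and constant term one. The function $R$ is even, and $R(1)=1/p$. Hence $1\le R(\gamma)\le\min(1+\gamma^2/p,\,1/p)$, and

$$0\le\frac mn\log R(\gamma)\le\min\Big(\frac{2K}{\varepsilon g}\gamma^2,\ \frac K{g^2}\log\frac{2g}\varepsilon\Big).\tag{9}$$

Let $I(\gamma)=\frac{1+\gamma}2\log(1+\gamma)+\frac{1-\gamma}2\log(1-\gamma)$ and $\eta=\mu/(4g)$. We claim that

$$J(\gamma)\le(1-\eta)I(\gamma)\qquad(-1\le\gamma\le1).\tag{10}$$

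Both sides are even, so we take $\gamma\ge0$.

*2. Large overlaps.* For all real $t$,

$$1/\Phi(t)=2-\frac{4t}{\sqrt{2\pi}}+\mathcal O(t^2e^{t^2}).\tag{11}$$

Therefore $\Psi(1)=\mathbb E[1/\Phi(t)]\le2-\mu/g$ for large $g$.

For fixed $t$, the derivative of $\mathbb P(X,X'\ge-t)$ with respect to $\gamma$ is $e^{-t^2/(1+\gamma)}/(2\pi\sqrt{1-\gamma^2})$. Since $\Phi\le1$ and $\mathbb Ee^{-t^2}\ge1/2$ for large $g$,

$$\Psi(1)-\Psi(\gamma)\ge\frac{\arccos\gamma}{4\pi}\ge\frac{\sqrt{1-\gamma}}{10}.$$

Using $\Psi(-\gamma)\le\Psi(\gamma)$ and (9), we obtain, for large $g$,

$$J(\gamma)\le\log2-\frac\mu{2g}-\frac{\sqrt{1-\gamma}}{20}+\frac K{g^2}\log\frac{2g}\varepsilon\le\log2-\eta-\frac{\sqrt{1-\gamma}}{20}.$$

The quantity $\log2-I(\gamma)$ is the binary entropy of $(1-\gamma)/2$. It is at most $\sqrt{1-\gamma}/20$ on an interval $[\gamma_0,1]$, where $\gamma_0\in(0,1)$ is absolute. On this interval, $J\le I-\eta\le(1-\eta)I$.

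*3. Other overlaps.* In Gaussian $L^2$, direct calculation gives $\|\psi_t-\psi_0\|^2=|1/\Phi(t)-2|$. By (11), its expectation is $\mathcal O(1/g)$. Hence, as $g\to\infty$, the coefficients of $\Psi$ converge in $\ell^1$ to those of

$$\Psi_0(\gamma)=4\,\mathbb P(X,X'\ge0)=1+\tfrac2\pi\arcsin\gamma.$$

In particular, $\Psi\to\Psi_0$ in $C^2[-\gamma_0,\gamma_0]$, and $\Psi_0$ is positive on this interval.

Let $J_0$ be the sum of the first two terms of (8), with $\Psi_0$ in place of $\Psi$. This sum vanishes at zero together with its first derivative, both for $\Psi$ and for $\Psi_0$. Together with (9), this gives $J(\gamma)\le J_0(\gamma)+\delta_g\gamma^2$ on $[0,\gamma_0]$, where $\delta_g\to0$ as $g\to\infty$.

The difference $I-J_0$ is the relative entropy between Bernoulli laws with parameters $(1+\gamma)/2$ and $\Psi_0(\gamma)/2$. By Pinsker's inequality,

$$I(\gamma)-J_0(\gamma)\ge\tfrac12\big(\gamma-\tfrac2\pi\arcsin\gamma\big)^2\ge c_2\gamma^2\qquad(0\le\gamma\le\gamma_0)$$

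for an absolute $c_2>0$. Since $I(\gamma)\le\gamma^2$, (10) follows once $\delta_g+\eta\le c_2$.

*4. Conclusion.* Chernoff's bound gives $\mathbb P(nI(\gamma)\ge y)\le2e^{-y}$. By (10),

$$\mathbb EZ^2\le\mathbb Ee^{(1-\eta)nI(\gamma)}\le2/\eta=8g/\mu.\qquad\square$$

### A.3 Selecting the populations

There are finitely many controllers to consider, so it suffices to treat one normal controller with $k$ states. We realize the classical one-unit-per-state construction [23], with a population in place of each unit. The desired field from population $b$ to population $a$ is

$$w_{ab}=4s\cdot1\{f(b,\lambda(a))=a\}\qquad(a,b\le k).$$

By normality, $w_{aa}=0$. For the additional population, set $w_{k+1,b}=0$ and $\lambda(k+1)=0$.

With $c,C$ from Lemma 1, define

$$\tau=\frac\varepsilon{2k},\qquad\alpha=\min\Big(1,\frac\varepsilon{2k+2},\frac\varepsilon{2C}\Big),\qquad L=10(1+s)k^2.$$

Put $\alpha_{k+1}=\alpha$, then $\alpha_a=c\,\alpha_{a+1}^2/(4L)$ for $a=k,\dots,1$, and $\alpha_0=0$. None of these constants depends on $g$ or $n$. Finally, let

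$$N_a=\lfloor\alpha_a^2n/g^2\rfloor,\qquad\nu=\frac{c\,\alpha_1^2}{4g\sqrt\ell}.$$

For $a=1,\dots,k+1$ in turn, we construct a set $A_a$ of $N_a$ new neurons and signs $\sigma^a\in\{\pm1\}^{A_a}$. Vectors are extended by zero outside their index sets. Write

$$\mathbf d^a=\mathbf 1_{A_a}+\sigma^a,\qquad\bar{\mathbf d}^a=\mathbf 1_{A_a}-\sigma^a,\qquad\mathcal R_a=A_1\cup\dots\cup A_a\cup\{n+1,\dots,n+\ell\}.$$

*1. Choice of neurons.* Let $A_a$ consist of the first $N_a$ unused indices $i\le n$ such that

$$|uU_i-s\lambda(a)|\le\tau,\qquad|h_i(\mathbf d^b)-w_{ab}|\le\tau,\qquad|h_i(\bar{\mathbf d}^b)|\le\tau\quad(b<a).\tag{12}$$

Item 4 below shows that enough such indices exist.

This choice depends only on $U$ and the columns of $G$ in earlier populations. Conditionally on these, the block of $G$ with rows $\mathcal R_a$ and columns $A_a$ is standard Gaussian. For large $n$, it has at most $2N_a$ rows. By Lemma 1, with high probability, any target fields $t$ on $\mathcal R_a$ with

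$$\|t\|_2\le\frac c2\,\alpha_a^2\,\frac{\sqrt n}g\tag{13}$$

can be matched within $C\alpha_a\le\varepsilon/2$ in every coordinate. We may match them with either $h(\mathbf d^a)$ or $h(\sigma^a)$. We always take the lexicographically first sign vector satisfying the conclusion of the lemma.

*2. Signs of the state populations.* For $a\le k$, match $h(\mathbf d^a)$ to $w_{ba}$ on each $A_b$ with $b\le a$, and to $o_j(a)\nu\sqrt n$ at output $j$. The norm of this target is at most

$$4s\sqrt k\,\alpha_{a-1}\frac{\sqrt n}g+\nu\sqrt{\ell n},$$

so (13) holds.

*3. Signs of the bias population.* For $i\in A_a$ with $a\le k$, let $\beta_i=-3s$ if $\sigma_i^a=1$ and $\beta_i=-5s$ if $\sigma^a_i=-1$. Let $\beta_i=0$ on $A_{k+1}$ and at the outputs. Put $\mathbf x^-=-\sum_{b\le k}\mathbf 1_{A_b}$. Match $h(\sigma^{k+1})$ to $\beta_i-h_i(\mathbf x^-)$ on $\mathcal R_k$ and to zero on $A_{k+1}$.

To check (13), measure norms in units of $\alpha_k\sqrt n/g$. The vector $\beta$ has norm at most $5s\sqrt k$. On $\mathcal R_b$, the vector $h(\mathbf 1_{A_b})$ has norm at most $2$, by Lemma 1. On $\mathcal R_k\setminus\mathcal R_b$, its entries have absolute value at most $2s+\tau\le3s$ by (12), so its norm there is at most $3s\sqrt k$. The total is at most $5s\sqrt k+2k+3sk^{3/2}\le L$, as required.

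*4. Independence and availability.* The vectors $\mathbf d^a$ and $\bar{\mathbf d}^a$ have disjoint supports. Since $|\sum_j\sigma_j^a|\le2N_a/3$, for large $n$,

$$\frac g{\sqrt n}\|\mathbf d^a\|_2,\ \frac g{\sqrt n}\|\bar{\mathbf d}^a\|_2\in[\alpha_a/2,\,2\alpha_a].\tag{14}$$

If a choice above fails, continue with the first unused neurons or with alternating signs, so that everything remains defined. For $i\notin\mathcal R_a$, put

$$\omega_i^a=(G\mathbf d^a)_i/\|\mathbf d^a\|_2,\qquad\bar\omega_i^a=(G\bar{\mathbf d}^a)_i/\|\bar{\mathbf d}^a\|_2.$$

For the other $i\le n$, let these be fresh auxiliary standard normals. The entries $G_{ij}$ with $i\notin\mathcal R_a$ and $j\in A_a$ were not examined in choosing $A_a$ or $\sigma^a$. By induction on $a$, all the variables $U_i,\omega_i^a,\bar\omega_i^a$ are independent standard normals.

For an unused $i$, condition (12) says that the vector $(U_i,(\omega_i^b,\bar\omega_i^b)_{b<a})$ lies in a box. By (14), the box has Gaussian measure at least some $p_0>0$ independent of $g$ and $n$. It is determined by the numbers of positive signs in earlier populations, so there are at most $n^k$ possible boxes at each stage. By Hoeffding's inequality, with high probability every possible box contains at least $p_0n/2$ of the $n$ vectors. The populations use at most $(k+1)n/g^2$ neurons in total. Thus, for large $g$, all stages succeed with high probability.

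Let $A=\bigcup_aA_a$ and $\mathbf x^0=\mathbf x^-+\sigma^{k+1}$. On success, for all $a\le k+1$, $i\in A_a$, $b\le k$ and $j\le\ell$,

$$|h_i(\mathbf x^0)-\beta_i|\le\varepsilon,\qquad|h_i(\mathbf d^b)-w_{ab}|\le\varepsilon,\qquad|uU_i-s\lambda(a)|\le\varepsilon,\tag{15}$$

$$|h_{n+j}(\mathbf x^0+\mathbf d^b)-o_j(b)\nu\sqrt n|\le\varepsilon.\tag{16}$$

### A.4 Choosing the fixed pattern

Let $B=\{1,\dots,n\}\setminus A$, $m=|A|$ and $n'=|B|$. No column of $G$ in $B$ has been examined. For $i\le n$, define the independent, identically distributed variables

$$Y_i=u|U_i|+\alpha\sum_{a\le k+1}\big(|\omega_i^a|+|\bar\omega_i^a|\big).$$

They satisfy $\mathbb EY_i\le u\sqrt{2/\pi}+\varepsilon$.

Each $\mathbf x^0+\mathbf d^b$ is a combination of the vectors $\mathbf d^a,\bar{\mathbf d}^a$ with coefficients $\pm\frac12$. By (14),

$$|h_i(\mathbf x^0+\mathbf d^b)+uU_ir|\le Y_i\qquad(i\in B).\tag{17}$$

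We seek $\mathbf z\in\{\pm1\}^B$ with

$$z_ih_i(\mathbf z)\ge-(s-\theta-\varepsilon-Y_i)\quad(i\in B),\qquad|h_i(\mathbf z)|\le\varepsilon\quad(i\in A).\tag{18}$$

Conditionally on everything so far, the probability that $\mathbf z$ exists is a symmetric, coordinatewise non-increasing function $\Pi$ of $(Y_i)_{i\in B}$. The set $B$ depends on the $Y_i$. To remove this dependence, replace $(Y_i)_{i\in B}$ by the $n'$ largest of $Y_1,\dots,Y_n$. This can only decrease $\Pi$.

Given the $m$-th smallest value $\zeta$, these $n'$ values, in random order, are independent with the law of $Y_1$ conditioned on $Y_1>\zeta$. Let $\zeta_g$ be the $(1/g)$-quantile of $Y_1$. For large $g$, we have $m/n\le(k+1)/g^2<1/g$, so $\zeta\le\zeta_g$ with high probability. The conditional law is stochastically increasing in $\zeta$. Hence (18) is solvable with probability at least

$$\mathbb E\,\Pi(Y_1',\dots,Y'_{n'})-o(1),$$

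where the $Y_i'$ are independent with the law of $Y_1$ conditioned on $Y_1>\zeta_g$.

Put $\Delta_i=s-\theta-\varepsilon-Y_i'$. The density of $Y'_i$ is at most $(1-1/g)^{-1}$ times that of $Y_i$. For large $g$, it follows that $\mathbb E\Delta_i\ge2\varepsilon$, and that $\mathbb Ee^{\Delta_i^2/K^2}\le K$ for some $K\ge2(k+1)$ independent of $g$. Apply Lemma 2 with $n'$ neurons, $\mu=2\varepsilon$ and gain $g\sqrt{n'/n}\in[g/2,g]$. We conclude that (15)–(18) hold together with probability at least $\varepsilon/(4g)-o(1)$.

### A.5 Checking the transitions

On this event, take the first solution $\mathbf z$ of (18) and define

$$\mathbf x^b=\mathbf x^0+\mathbf d^b+\mathbf z\qquad(1\le b\le k).$$

These are distinct binary states. Suppose the RNN is in state $\mathbf x^b$ with input $r$. By (15) and (18), the argument of $\phi$ at a neuron $i\in A_a$ is within $4\varepsilon$ of

$$P=s\,x_i^b+\beta_i+w_{ab}+s\lambda(a)r.$$

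We check the five groups of neurons.

*1. Switching neurons* ($a\le k$ and $\sigma_i^a=1$). Here $x_i^b=1$ exactly when $b=a$. If $w_{ab}=4s$, then $b\ne a$ and $P=s\lambda(a)r$. This equals $s$ if $f(b,r)=a$ and $-s$ otherwise. If $w_{ab}=0$, then $f(b,r)\ne a$ and $P\le s-3s+s=-s$.

*2. Resting neurons* ($a\le k$ and $\sigma_i^a=-1$). These equal $-1$ in every $\mathbf x^b$, and $P\le-s-5s+4s+s=-s$.

*3. Bias neurons* ($a=k+1$). These have the same value in every $\mathbf x^b$, and $P=s\,x_i^b$.

In these three cases, the first expression in (3) is at least $s-4\varepsilon\ge\theta+\varepsilon$.

*4. Remaining neurons* ($i\in B$). By (17) and (18), that expression is at least

$$s-(s-\theta-\varepsilon-Y_i)-Y_i=\theta+\varepsilon.$$

*5. Output neurons.* The choice of $\mathbf z$ does not use the output rows in the columns $B$. Hence $h_{n+j}(\mathbf z)$ is conditionally a centered normal variable with variance at most $g^2$. By (16), $o_j(b)h_{n+j}(\mathbf x^b)\ge\nu\sqrt n/2$ for all $b$ and $j$, except on an event of probability $o(1)$.

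### A.6 From positive probability to high probability

We use concentration of the margin, following the method of Altschuler [24]. Let $F(G,U)$ be the maximum, over all tuples of distinct binary states $\mathbf x^1,\dots,\mathbf x^k$, of the minimum of all the numbers

$$x_i^{f(a,r)}\big(s\,x_i^a+h_i(\mathbf x^a)+uU_ir\big)-\theta\qquad\text{and}\qquad\frac{2\varepsilon}{\nu\sqrt n}\,o_j(a)\,h_{n+j}(\mathbf x^a).$$

We have shown that $\mathbb P(F\ge\varepsilon)\ge\varepsilon/(5g)$ for large $n$.

The function $F$ is built from finitely many affine functions by maxima and minima. It is therefore Lipschitz, and almost everywhere its gradient is that of one of these functions. A function of the first kind involves only $U_i$ and row $i$ of $G$, with derivatives $\pm u$ and $\pm g/\sqrt n$. A function of the second kind involves only an output row, and its gradient has squared norm $\mathcal O(1/n)$.

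Let $E_i$ be the event that $\partial F/\partial U_i\ne0$. These events are disjoint up to null sets. Relabeling the neurons preserves both $F$ and the law of $(G,U)$, so $\mathbb P(E_i)\le1/n$. The derivatives with respect to $U_i$ and row $i$ vanish outside $E_i$. By the Cauchy–Schwarz inequality, each of them satisfies $\|\partial F\|_1\le n^{-1/2}\|\partial F\|_2$. Talagrand's inequality now gives

$$\operatorname{Var}F\le\frac{C_0(g^2+u^2)}{1+\frac12\log n}+\mathcal O(1/n)=\mathcal O(1/\log n).$$

Since $\mathbb P(F\ge\varepsilon)$ is bounded below, Chebyshev's inequality implies $\mathbb EF\ge\varepsilon-o(1)$. A second application gives $\mathbb P(F<\varepsilon/2)=\mathcal O(1/\log n)$.

When $F\ge\varepsilon/2$, a maximizing tuple satisfies the first inequality in (3) with margin $\varepsilon/2$. It also satisfies the second for large $n$, because $\nu\sqrt n/4\ge\theta+\varepsilon/2$. This proves Theorem 1. □

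## B Proof of Theorem 3

Let $\mathbf x^1,\dots,\mathbf x^k$ be a candidate branching set, with $k\le n^{1/5}$. Write $(a,r,p)$ for an edge from $\mathbf x^a$ to $\mathbf x^p$ with input $r$. In both parts, the entries of the states lie in a fixed finite set. The number of choices for $k$, the labeled graph, a pair of its edges and the Gram matrix of the states is therefore $\exp(\mathcal O(n^{2/5}\log n))$.

Fix these data. For any tuple of states with the given Gram matrix, the vectors $(h_i(\mathbf x^1),\dots,h_i(\mathbf x^k),U_i)$, $i\le n$, are independent copies of a centered Gaussian vector $(\xi_1,\dots,\xi_k,X)$. Its law depends only on the Gram matrix, and $X$ is a standard normal independent of the $\xi_a$. Call $v=(v_1,\dots,v_k)$ *consistent* if

$$\phi(s\,v_a+\xi_a+uXr)=v_p\qquad\text{for every edge }(a,r,p).$$

The probability that a tuple realizes the graph is $\prod_i\mathbb P\big((x_i^1,\dots,x_i^k)\text{ is consistent}\big)$. We sum over tuples, dropping the Gram constraint while keeping the Gaussian law fixed. The expected number of realizations is then at most

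$$\prod_{i=1}^n\mathbb E\big[\text{number of consistent }v\text{ allowed at coordinate }i\big].\tag{19}$$

*Part (a).* Let $K=\pi^2(1+s+u)^2$. Call two states *near* if they differ in at most $Kn/g^2$ coordinates. We claim that a branching set has edges $(a,r,p)$ and $(a',r',p')$ such that $\mathbf x^p$ and $\mathbf x^{p'}$ are near, and one of the following holds:

(i) $a=a'$ and $r\ne r'$;

(ii) $\mathbf x^a$ and $\mathbf x^{a'}$ are not near.

To see this, take a state with both outgoing edges in the set. If its successors are near, then (i) holds. Otherwise, extend each edge to a closed walk, and repeat the walks until their lengths agree. They end at the same state. At the last time when their positions are not near, their next edges satisfy (ii).

Also fix the set $D$ of coordinates where $\mathbf x^p$ and $\mathbf x^{p'}$ differ. There are $\exp(\mathcal O(n\log g/g^2))$ choices for $D$.

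By strong connectivity, a consistent $v$ is determined by $v_p$ and the Gaussian vector. Thus each factor in (19) is at most two. For $i\notin D$, we allow only $v_p=v_{p'}$. Since $\phi(y)=\pm1$ implies $\pm y\ge\theta$, symmetry bounds the corresponding factor by

$$\kappa=2\,\mathbb P\big(\xi_a+uXr\ge\theta-s,\ \ \xi_{a'}+uXr'\ge\theta-s\big).$$

In case (i), $\kappa$ is exactly the quantity in (4).

In case (ii), $\xi_a$ and $\xi_{a'}$ have variance $g^2$ and correlation $\gamma\le1-2K/g^2$. Hence

$$2\,\mathbb P(\xi_a,\xi_{a'}\ge0)=1-\frac{\arccos\gamma}\pi\le1-\frac{2\sqrt K}{\pi g}.$$

The event defining $\kappa$ requires both fields to be at least $-s-u|X|$. Each field lies in $[-s-u|X|,0)$ with probability at most $(s+u)/(2g)$. Therefore

$$\kappa\le1-\frac{2\sqrt K}{\pi g}+\frac{2(s+u)}g=1-\frac2g.$$

In both cases, $\kappa\le1-c_3/g$ for large $g$, where $c_3>0$ depends only on $s,u,\theta$. The expected number of branching sets is at most

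$$\exp\Big(\mathcal O(n^{2/5}\log n)+\mathcal O\Big(\frac{n\log g}{g^2}\Big)-\frac{c_3n}g\Big).$$

This tends to zero for every sufficiently large fixed $g$.

*Part (b).* A branching set has more edges than vertices. Thus two distinct edges $(a,r,p)$ and $(a',r',p)$ have the same endpoint. Every vertex has an incoming edge and $s=0$, so there is at most one consistent $v$. There is none unless

$$\phi(\xi_a+uXr)=\phi(\xi_{a'}+uXr').\tag{20}$$

We show that (20) fails with probability $\Omega(n^{-1/2})$, with constants depending on $\phi,g,u$.

If $r\ne r'$, it fails whenever $|\xi_a|,|\xi_{a'}|\le2g$ and $uX>2g+\theta$. This event has probability bounded below.

If $r=r'$, then $\mathbf x^a\ne\mathbf x^{a'}$. By bounded precision, $\xi_a-\xi_{a'}$ has standard deviation at least $c_4/\sqrt n$ for some $c_4>0$. With probability at least $1/2$, both fields have absolute value at most $2g$ and differ by at least $c_4/(2\sqrt n)$. Given such fields, a fixed jump point of $\phi$ lies strictly between the two arguments in (20) with probability $\Omega(n^{-1/2})$ over $X$. In that case (20) fails, because $\phi$ is non-decreasing.

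Each factor in (19) is therefore at most $1-\Omega(n^{-1/2})$. The expected number of branching sets is at most $\exp(\mathcal O(n^{2/5}\log n)-\Omega(\sqrt n))$, which tends to zero. □

## C Notation Table

| Symbol | Meaning | Defined in |
|---|---|---|
| $\phi,\theta$ | Activation and its saturation point | Section 2 |
| $s,u,g$ | Self-excitation, input scale and gain | Section 2 |
| $G,U,h_i$ | Gaussian weights and the field at neuron $i$ | Section 2 |
| $\mathcal P_{\mathcal M},\mathcal T$ | One step of the Turing Machine and of the RNN with modules | Section 2 |
| $s^*$ | Threshold for the self-excitation | Equation (2) |
| $f,o,\lambda$ | Transitions, outputs and labels of a controller | Section 3 |
| $\rho$ | Encoding of configurations | Equation (5) |
| $A_a,\sigma^a,\mathbf d^a$ | A population, its signs and its displacement when active | Appendix A.3 |
| $B,\mathbf z$ | Remaining neurons and their fixed pattern | Appendix A.4 |
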